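\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par\medskip}}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\at}[1]{\left\langle #1\right\rangle_{\rm t}}
\newcommand{\aj}[1]{\left\langle #1\right\rangle_{\rm j}}
\allowdisplaybreaks

\begin{document}

\title{Timely Multi-Process Estimation with Mixed Samples:\\ One Nat per Packet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sensor that tracks $K$ independent Ornstein-Uhlenbeck processes through an exponential server and an erasure channel, under a total sampling frequency constraint. Existing policies put a sample of one process in each packet. We let a packet carry any causal linear combination of the processes, with signal-independent times and coefficients, and ask how far the mean square error (MSE) can be lowered. Although the processes are independent, \emph{mixing helps}. Alternating between a weighted sum and a weighted difference of two processes can beat every signal-independent sampling schedule, and even the water-filling bound that ignores contention for the server. Conversely, a delivered packet is worth at most \emph{one nat}: the causal rate-distortion functions of the processes, evaluated at their delay-adjusted MSEs, sum to at most the delivery rate. The rate function in this bound cannot be increased at any point, and it implies that no linear policy gets below $7/8$ of the water-filling bound. For many copies of two slowly reverting process types, we find the optimal gain from mixing to first order. For any number of types, we determine when this first-order gain is nonzero. If unstable processes are admitted, the gain is unbounded.
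\end{abstract}

\section{Introduction}

We study how much the timely tracking of several random processes can be improved by changing what a packet contains. A sensor that is shared by the processes has access to all of them, so it could transmit a linear combination at the price of one sample. When the processes are independent, it is natural to expect that this is useless and that the only real decisions are which process to sample and when. We show that this expectation is wrong, and we bound by how much.

Timeliness is commonly measured by the \emph{age of information} (AoI) \cite{survey}. Under signal-independent sampling, the mean square error (MSE) of a Wiener or Ornstein-Uhlenbeck (OU) process is an increasing function of its AoI \cite{wiener,ou}. With several sources, estimation thus becomes a scheduling problem, studied for equal weights in \cite{bedewy} and through Whittle indices in \cite{whittle}. The usual benchmark for such problems assigns each source a rate and lets it be sampled at perfectly even intervals, with no contention, see, e.g., \cite{han,kadota}. We call it the \emph{water-filling bound}. The works in \cite{correlated,fusion} consider correlated sources, where a sample of one source is informative about the others, but each packet still carries one source. In non-causal reconstruction from uniform samples, the best pre-sampling filter selects the strongest spectral components and avoids superposing them \cite{kipnis}.

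Reference \cite{source} is the starting point of this work. There, Banawan, Arafa and Seddik track $K$ independent OU processes through a shared exponential server and an erasure channel. They fix maximum-age-first (MAF) scheduling and derive a threshold waiting policy. Their follow-up \cite{journal} adds round-robin scheduling without feedback. Better schedules and waiting rules can improve on these policies only as far as the water-filling bound. To our knowledge, it was not known whether that bound survives when the processes are mixed, or what should replace it.

In this paper, we keep the processes, the channel and the sampling budget of \cite{source}, and allow all signal-independent \emph{linear} policies. Our results are as follows.
\begin{enumerate}
\item For every $K$ and every channel, the causal rate-distortion functions of the processes sum to at most one nat per delivered packet (Theorem~\ref{thm_nat}). Hence the sum MSE is at least $7/8$ of the water-filling bound. The rate function in this inequality cannot be increased at any point (Corollary~\ref{cor_max}).
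\item A \emph{sum-and-difference} policy has a closed-form guarantee (Theorem~\ref{thm_pair}) that can lie strictly below the water-filling bound. This happens already for $K=2$ with a fast server, and on every channel for suitable large systems.
\item For many slowly reverting processes of finitely many types, mixing yields a first-order gain if and only if one type exceeds another in both $\sigma$ and $\sigma/\theta$, where $\sigma$ is the volatility and $\theta$ the reversion rate. For two types we find this gain exactly, and whenever it is positive, sums and differences attain it (Theorem~\ref{thm_slow}).
\item If an unstable type is admitted, mixing can beat the best schedule by an arbitrarily large factor (Theorem~\ref{thm_unstable}).
\end{enumerate}
For stable processes, our examples lower the sum MSE by about $1.7\%$ relative to the water-filling bound. We do not determine the largest possible reduction, which lies between this figure and $12.5\%$.

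\section{System Model}

The sensor observes $K$ independent stationary OU processes
\begin{align}
dX_t^{[k]}=-\theta_kX_t^{[k]}dt+\sigma_k\,dB_t^{[k]},\qquad \theta_k,\sigma_k>0,
\end{align}
with variances $\nu_k\triangleq\sigma_k^2/2\theta_k$. We write $X_t$ for the vector of processes, $\Theta\triangleq\operatorname{diag}(\theta_k)$ and $Q\triangleq\operatorname{diag}(\sigma_k^2)$.

Whenever the server is idle, the sensor may generate a packet that carries one real number. Service times are i.i.d.~$\sim\exp(\mu)$. Each served packet is erased independently with probability $\epsilon\in[0,1)$, and the sensor learns the outcome at once. The number $\mathcal{N}(T)$ of packets generated in $[0,T]$ must satisfy $\limsup_{T\to\infty}\bbE[\mathcal{N}(T)]/T\leq f_{\max}$. Since also $\bbE[\mathcal{N}(T)]\leq\mu T+1$, unerased packets are generated at a long-term rate of at most
\begin{align}
\lambda\triangleq(1-\epsilon)\min\{f_{\max},\mu\}.
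\end{align}

Under a \emph{linear policy}, a packet generated at time $t$ carries a finite linear combination of values $X_s^{[k]}$ with $s\leq t$.\footnote{Some restriction on the encoder is necessary, since a nonlinear map could store all $K$ values in one real number.} Its generation time and coefficients are delivered with it. They may depend on earlier service times, earlier erasures and private randomness, but not on the processes. We call the collection of all times, coefficients and erasures the \emph{timing record}. Given the timing record, the processes and the packet values are jointly Gaussian. A \emph{sampling policy} is a linear policy in which every packet carries the current value of one process. The policies of \cite{source,journal} are sampling policies.

The receiver forms minimum MSE estimates $\hat X_t^{[k]}$ from all delivered packets. We define\footnote{In \cite{source}, the constraint and the MSE are written as ratios of expectations over epochs. For the stationary policies used there, the two forms agree by the renewal-reward theorem.}
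\begin{align}
\overline{\texttt{mse}^{[k]}}\triangleq\limsup_{T\to\infty}\frac1T\int_0^T\bbE\left[\left(X_t^{[k]}-\hat X_t^{[k]}\right)^2\right]dt .
\end{align}
Let $J_{\rm lin}$ and $J_{\rm samp}$ be the infima of $\sum_k\overline{\texttt{mse}^{[k]}}$ over linear policies and over sampling policies, respectively. We define the \emph{accuracy} $\rho_k\geq0$ of process $k$ by
\begin{align}\label{eq_rho}
\overline{\texttt{mse}^{[k]}}=\nu_k(1-d_k\rho_k),\qquad d_k\triangleq\frac{\mu}{\mu+2\theta_k}.
\end{align}
The factor $d_k$ accounts for the decay of a packet's value during its own service.

To study many processes on a fixed channel, we start from $C$ \emph{types} $(\theta_k,\sigma_k)$, $1\leq k\leq C$. The \emph{$n$-fold system} consists of $n$ independent copies of each type, with parameters $(\theta_k/n,\sigma_k/\sqrt n)$. Each copy has variance $\nu_k$ and delay factor $d_k=\mu/(\mu+2\theta_k/n)$. We denote the optimal values of this system by $J^{(n)}_{\rm lin}$ and $J^{(n)}_{\rm samp}$. The case $n=1$ is the original model.

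\section{Linear Policies: Problem Re-Formulation}

In this section, we separate the service delay from the rest of the problem. Let $t_1<t_2<\cdots$ be the generation times of the unerased packets, and let $Y_1,Y_2,\dots$ be their service times. Let $P(t)$ be the covariance of $X_t$ given the timing record and the unerased packets \emph{generated} by time $t$. The error covariance at the receiver is at least $P(t)$. For a horizon $T$, we use two averages, one over time and one over the jumps of $P$:
\begin{align}
\at{\,\cdot\,}\triangleq\frac1T\bbE\left[\int_0^T(\cdot)\,dt\right],\qquad \aj{\,\cdot\,}\triangleq\frac1T\bbE\left[\sum_{i:\,t_i\leq T}(\cdot)\right].
\end{align}
In particular, $\aj{1}\leq\lambda+o(1)$ as $T\to\infty$.

\begin{lemma}\label{lem_cov}
Under any linear policy, $\dot P=Q-\Theta P-P\Theta$ between the times $t_i$, and $P$ decreases at $t_i$ by a matrix $v_iv_i^\top$. Moreover,
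\begin{align}\label{eq_delay}
\limsup_{T\to\infty}\at{P_{kk}}\leq\nu_k(1-\rho_k),\quad\forall k.
\end{align}
\end{lemma}

\begin{Proof}
Condition on the timing record and orthonormalize the values of the unerased packets in order. Let $v_i$ be the covariance of $X_{t_i}$ with the $i$th resulting variable, with $v_i=0$ if that packet is a linear combination of earlier ones. For $t\geq t_i$, the covariance of $X_t$ with this variable is $e^{-\Theta(t-t_i)}v_i$. Hence
\begin{align}\label{eq_P}
P(t)=\operatorname{diag}(\nu_k)-\sum_{i:\,t_i\leq t}e^{-\Theta(t-t_i)}v_iv_i^\top e^{-\Theta(t-t_i)},
\end{align}
which gives the dynamics. Packets are delivered in order, so the error covariance at the receiver is given by \eqref{eq_P} with the sum restricted to $t_i+Y_i\leq t$. The service time $Y_i$ is independent of $(t_i,v_i)$, and for every $y\geq0$,
\begin{align}
\bbE\left[\int_{\min\{Y_i,y\}}^{y}e^{-2\theta_ks}ds\right]\leq\bbE\left[\int_{Y_i}^{Y_i+y}e^{-2\theta_ks}ds\right]=d_k\int_0^ye^{-2\theta_ks}ds .
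\end{align}
Apply this to each term with $y=T-t_i$. It shows that the average MSE of process $k$ over $[0,T]$ is at least $\nu_k-d_k(\nu_k-\at{P_{kk}})$. Comparing with \eqref{eq_rho} proves \eqref{eq_delay}.
\end{Proof}

Next, we state the water-filling bound for our model. Its proof is the standard even-spacing argument, cf.~\cite{han,kadota}. Let $\phi(x)\triangleq(1-e^{-x})/x$, with $\phi(\infty)=0$.

\begin{lemma}\label{lem_wf}
For any sampling policy, there are rates $f_k\geq0$ with $\sum_kf_k\leq\lambda$ such that $\rho_k\leq\phi(2\theta_k/f_k)$ for all $k$. Consequently,
\begin{align}\label{eq_wf}
J_{\rm samp}\geq J_{\rm wf}\triangleq\min_{f_k\geq0,\ \sum_kf_k\leq\lambda}\ \sum_{k=1}^K\nu_k\left(1-d_k\phi\left(\frac{2\theta_k}{f_k}\right)\right).
\end{align}
\end{lemma}

\begin{Proof}
An interval of length $L$ that starts at an unerased sample of process $k$ and contains no other one contributes $(1-e^{-2\theta_kL})/2\theta_k$ to the integral of $1-P_{kk}/\nu_k$. This is concave and increasing in $L$, and so $f\mapsto\phi(2\theta_k/f)$ is concave as well. Let $f_kT$ be the expected number of such samples in $[0,T]$. Jensen's inequality gives $1-\at{P_{kk}}/\nu_k\leq\phi(2\theta_k/f_k)$. Now let $T\to\infty$ along a sequence on which all the $f_k$ converge, and use \eqref{eq_delay}.
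\end{Proof}

\begin{remark}\label{rem_wf}
Problem \eqref{eq_wf} is convex. Its solution equalizes the marginal values $\frac{d_k\nu_k}{2\theta_k}\left(1-(1+x_k)e^{-x_k}\right)$, where $x_k=2\theta_k/f_k$, among the processes with $f_k>0$. Under MAF scheduling the rates are equal. Setting $f_k=\lambda/K$ in \eqref{eq_wf} therefore bounds every MAF policy, regardless of how it waits.
\end{remark}

\section{Lower Bound: One Nat per Packet}

In this section, we bound the performance of all linear policies. AoI no longer determines the MSE, since a mixed packet refreshes no process completely. Instead, we apply a quadratic drift argument, of the kind used for scalar ages in \cite{kadota}, to a rescaled covariance matrix.

\begin{theorem}\label{thm_nat}
Under any linear policy, $\rho_k<1$ for all $k$, and
\begin{align}\label{eq_nat}
\sum_{k=1}^K\theta_k\frac{\rho_k}{1-\rho_k}\leq\lambda .
\end{align}
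Consequently,
\begin{align}\label{eq_cons}
J_{\rm lin}\geq\sum_{k=1}^K\nu_k(1-d_k)+\frac{\left(\sum_k\sigma_k\sqrt{d_k}\right)^2}{2\left(\lambda+\sum_k\theta_k\right)}
\qquad\text{and}\qquad J_{\rm lin}\geq\frac78J_{\rm wf}.
\end{align}
\end{theorem}

\begin{Proof}
Fix a positive diagonal matrix $D=\operatorname{diag}(D_k)$, and define
\begin{align}
M\triangleq D^{1/2}PD^{1/2},\qquad N\triangleq M-\tfrac12I,\qquad F\triangleq DQ .
\end{align}
By Lemma~\ref{lem_cov}, $\dot M=F-\Theta M-M\Theta$ between jumps. At a jump, $M$ drops from $M_-$ to $M_+=M_--ww^\top\succeq0$ for some vector $w$. Consider the potential $V\triangleq\tr\left(M-\frac12M^2\right)$. Between jumps, using $M-M^2=\frac14I-N^2$,
\begin{align}
\dot V=\tr F-\tr(FM)-\tfrac12\tr\Theta+2\tr(\Theta N^2).
\end{align}
At a jump, $V$ decreases by $\|w\|^2-\frac12\|w\|^4-w^\top M_+w=\frac12-g$, where
\begin{align}\label{eq_g}
g\triangleq\tfrac12\left(\|w\|^2-1\right)^2+w^\top M_+w\geq0 .
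\end{align}
Since $V$ is bounded, its drift and its jumps balance:
\begin{align}\label{eq_balance}
\tr F-\at{\tr(FM)}-\tfrac12\tr\Theta+2\at{\tr(\Theta N^2)}=\tfrac12\aj{1}-\aj{g}+o(1).
\end{align}
We drop the nonnegative terms $\tr(\Theta N^2)$ and $g$, let $T\to\infty$, and use \eqref{eq_delay} to get
\begin{align}
\sum_{k=1}^K\left[\sigma_k^2D_k\big(1-D_k\nu_k(1-\rho_k)\big)-\frac{\theta_k}{2}\right]\leq\frac\lambda2 .
\end{align}
This holds for all $D_k>0$, which forces $\rho_k<1$. The choice $D_k=1/(2\nu_k(1-\rho_k))$ gives \eqref{eq_nat}.

Let $R_k\triangleq\theta_k\rho_k/(1-\rho_k)$, so that $\sum_kR_k\leq\lambda$ and
\begin{align}
\overline{\texttt{mse}^{[k]}}=\nu_k(1-d_k)+\frac{d_k\sigma_k^2}{2(R_k+\theta_k)}.
\end{align}
The first bound in \eqref{eq_cons} follows from the Cauchy--Schwarz inequality. For the second, we claim that
\begin{align}\label{eq_q}
1<q(x)\triangleq\big(1-\phi(x)\big)\frac{2+x}{x}\leq\frac87,\qquad 0<x<\infty .
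\end{align}
Indeed, $q\to1$ at both ends of the range, and $x^3q'(x)=4-x-e^{-x}(x^2+3x+4)$. At a critical point we can eliminate $e^{-x}$, which gives $q(x)=1+x/(x^2+3x+4)\in(1,8/7]$. This proves \eqref{eq_q}. With $x_k=2\theta_k/R_k$ we have $1-\rho_k=x_k/(2+x_k)$, and hence
\begin{align}
1-d_k\phi(x_k)=(1-d_k)+d_k\big(1-\phi(x_k)\big)\leq\tfrac87(1-d_k\rho_k).
\end{align}
This also holds when $R_k=0$. The rates $f_k=R_k$ are feasible in \eqref{eq_wf}, so multiplying by $\nu_k$ and summing completes the proof.
\end{Proof}

\begin{remark}
The $k$th term of \eqref{eq_nat} equals $\sigma_k^2/(2p_k)-\theta_k$ at $p_k=\nu_k(1-\rho_k)$. This is the causal rate-distortion function of the process in nats per unit time, i.e., the least information rate at which a Kalman--Bucy filter attains error $p_k$ \cite{tanaka}. Thus \eqref{eq_nat} credits each delivered packet with one nat. It does not follow from data processing, since a noiseless packet carries infinite mutual information.
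\end{remark}

\section{Sum-and-Difference Policies and Sum MSE Characterization}

In this section, we construct policies that beat \eqref{eq_wf}. We work in the $n$-fold system. The construction uses the classical idea of frequency-division multiplexing: alternating the sign of one process moves it to the frequency at which the other is weakest.

Partition the types into \emph{groups} of size one or two, and give the groups rates that sum to $\lambda$. Each group has $n$ \emph{units}, where a unit consists of one copy of each type in the group. After every delivery, the sensor does the following.
\begin{enumerate}
\item It waits for $W\triangleq1/\lambda-1/\mu'\geq0$ time units, where $\mu'\triangleq(1-\epsilon)\mu$.
\item It independently draws a group, with probability equal to the group's rate divided by $\lambda$, and visits the next unit of that group in cyclic order.
\item It sends fresh packets about this unit until one is not erased.
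\end{enumerate}
For a single process, the packets are samples. For a pair of types, say $\{1,2\}$, let $U^{[k]}\triangleq X^{[k]}/\sqrt{\nu_k}$. The packets of the $i$th visit to the unit carry
\begin{align}\label{eq_packet}
U_t^{[1]}+(-1)^i\,h\,U_t^{[2]},
\end{align}
where $h>0$ is a constant.

Successive unerased packets are generated at i.i.d.~intervals distributed as $W+\exp(\mu')$. These have mean $1/\lambda$, so the sampling constraint is met. Their Laplace transform is $\psi(s)=e^{-sW}\mu'/(\mu'+s)$. For a group of rate $f=\pi\lambda>0$, the gaps between the unerased packets of one unit are therefore i.i.d.~copies of a variable $L$ with $\bbE[L]=n/f$ and
\begin{align}\label{eq_Lambda}
\Lambda(s)\triangleq\bbE\left[e^{-sL/n}\right]=\left(\frac{\pi\psi(s/n)}{1-(1-\pi)\psi(s/n)}\right)^n\ \xrightarrow{\ n\to\infty\ }\ e^{-s/f}.
\end{align}
The limit holds for every real $s$. For each type $k$ in the group, define
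\begin{align}
u_k\triangleq1-\Lambda(2\theta_k),\qquad m_k\triangleq\frac{fu_k}{2\theta_k},\qquad A_k\triangleq d_k\nu_km_k .
\end{align}

\begin{theorem}\label{thm_pair}
In a group of size one, $\rho_k=m_k$. In a group $\{1,2\}$, let
\begin{align}
\gamma\triangleq\frac{\sqrt{u_1u_2}}{1+\Lambda(\theta_1+\theta_2)}\in(0,1).
\end{align}
For every $z>0$, the policy with $h^2=z(z+\gamma)/(1+\gamma z)$ achieves
\begin{align}\label{eq_pair}
\rho_1\geq\frac{m_1}{1+\gamma z},\qquad \rho_2\geq\frac{m_2z}{z+\gamma}.
\end{align}
In particular, if $\gamma^2<A_2/A_1<\gamma^{-2}$, then for a suitable $z$ the sum MSE of each unit is at most
\begin{align}\label{eq_Jpair}
J_{\rm pair}\triangleq\nu_1+\nu_2-\frac{A_1+A_2-2\gamma\sqrt{A_1A_2}}{1-\gamma^2}.
\end{align}
\end{theorem}

\begin{Proof}
It suffices to exhibit an estimator. Fix a unit with two processes. Let $t_i$ and $Y_i$ now refer to its own unerased packets, and put $L_i=t_{i+1}-t_i$ and $\alpha_k=e^{-\theta_kL_i/n}$. The receiver keeps estimates of $U^{[1]}_{t_i}$ and $U^{[2]}_{t_i}$, initialized at zero. When packet $i+1$ arrives, it multiplies them by $\alpha_1$ and $\alpha_2$ and computes the residual, which is the packet value minus its prediction. It adds a fraction $a\in(0,1)$ of the residual to the estimate of $U^{[1]}$, and the fraction $1-a$ to the estimate of $(-1)^{i+1}hU^{[2]}$.

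After each update, the estimates reproduce the packet value exactly. Hence, if $e_i$ is the error in $U^{[1]}_{t_i}$, the error in $(-1)^ihU^{[2]}_{t_i}$ is $-e_i$. Because the sign flips, the prediction errors of the two summands in packet $i+1$ are $\alpha_1e_i+\xi_1$ and $\alpha_2e_i+\xi_2$. Given the timing record, $\xi_1$ and $\xi_2$ are centered, independent of each other and of $e_i$, and have variances $1-\alpha_1^2$ and $h^2(1-\alpha_2^2)$. Therefore
\begin{align}\label{eq_rec}
e_{i+1}=\big((1-a)\alpha_1-a\alpha_2\big)e_i+(1-a)\xi_1-a\xi_2 .
\end{align}
The coefficient of $e_i$ is independent of $e_i$ and has modulus at most $\max\{a,1-a\}<1$. So the conditional second moments of $e_i$ are uniformly bounded, and $\bbE[e_i^2]$ converges to
\begin{align}
p_1=\frac{(1-a)^2u_1+a^2h^2u_2}{(1-a)^2u_1+a^2u_2+2a(1-a)\big(1+\Lambda(\theta_1+\theta_2)\big)}.
\end{align}
Choose $a$ so that $(1-a)\sqrt{u_1}=za\sqrt{u_2}$. Then $p_1=(z^2+h^2)/(z^2+1+2z/\gamma)$. With the stated $h$, the limiting mean square errors of $U^{[1]}_{t_i}$ and $U^{[2]}_{t_i}$ become
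\begin{align}
p_1=\frac{\gamma z}{1+\gamma z},\qquad p_2=\frac{p_1}{h^2}=\frac{\gamma}{z+\gamma}.
\end{align}
For a unit with one process, the sample is exact and $p_k=0$.

On the epoch $[t_i+Y_i,\,t_{i+1}+Y_{i+1})$, the receiver outputs its estimate of $U^{[k]}_{t_i}$ multiplied by $e^{-\theta_k(t-t_i)/n}$. The conditional MSE is $1-(1-p_{k,i})e^{-2\theta_k(t-t_i)/n}$, where $p_{k,i}$ is the conditional MSE of that estimate. Now $p_{k,i}$ is independent of $(Y_i,L_i,Y_{i+1})$, and $Y_{i+1}$ is independent of $L_i$. The expected integral of one minus the MSE over the epoch thus tends to
\begin{align}
(1-p_k)\,\bbE\left[\int_{Y_i}^{L_i+Y_{i+1}}e^{-2\theta_ky/n}dy\right]=(1-p_k)\frac{nd_ku_k}{2\theta_k}.
\end{align}
The integrand is bounded and $(t_i+Y_i)/i\to n/f$ in mean. The time average is therefore $(1-p_k)d_km_k$, which proves \eqref{eq_pair} and the claim for single processes. Finally, \eqref{eq_Jpair} follows from \eqref{eq_pair} with $z=(\sqrt{A_2}-\gamma\sqrt{A_1})/(\sqrt{A_1}-\gamma\sqrt{A_2})$.
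\end{Proof}

Our first consequence is that the water-filling bound is exact for sampling policies in large systems.

\begin{corollary}\label{cor_limit}
On every channel,
\begin{align}
\lim_{n\to\infty}\frac{J^{(n)}_{\rm samp}}{n}=J_\infty\triangleq\min_{f_k\geq0,\ \sum_kf_k\leq\lambda}\ \sum_{k=1}^C\nu_k\left(1-\phi\left(\frac{2\theta_k}{f_k}\right)\right).
\end{align}
\end{corollary}

\begin{Proof}
The lower bound follows from Lemma~\ref{lem_wf}, from $d_k\leq1$, and from concavity applied to the copies of each type. For the upper bound, use groups of size one with the optimal rates. Then $d_k\to1$, and $m_k\to\phi(2\theta_k/f_k)$ by \eqref{eq_Lambda}.
\end{Proof}

Our second consequence is that Theorem~\ref{thm_nat} identifies the right rate function.

\begin{corollary}\label{cor_max}
Fix the channel. Let $r$ be a nondecreasing function on $[0,1)$ with $r(\rho)\geq\rho/(1-\rho)$. If $\sum_k\theta_kr(\rho_k)\leq\lambda$ for every system of OU processes and every linear policy, then $r(\rho)=\rho/(1-\rho)$ for all $\rho$.
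\end{corollary}

\begin{Proof}
Fix $\rho\in(0,1)$. Take two types in one group of rate $\lambda$, with $\theta_2$ so small that $\phi(2\theta_2/\lambda)>\rho$. For large $n$ we may choose $z=\gamma\rho/(m_2-\rho)$, which gives $\rho_2\geq\rho$. Summing over the $2n$ processes and using \eqref{eq_pair},
\begin{align}
\theta_2r(\rho)+\frac{\theta_1m_1}{1-m_1+\gamma^2\rho/(m_2-\rho)}\leq\lambda .
\end{align}
Let $n\to\infty$ and then $\theta_1\to0$. We have $m_1\to1$, $(1-m_1)/\theta_1\to1/\lambda$ and $\gamma^2/\theta_1\to(2/\lambda)\tanh(\theta_2/2\lambda)$. The second term therefore tends to
\begin{align}
\lambda\left(1+\frac{2\rho\tanh(\theta_2/2\lambda)}{\phi(2\theta_2/\lambda)-\rho}\right)^{-1}=\lambda-\theta_2\frac{\rho}{1-\rho}+O(\theta_2^2).
\end{align}
Dividing by $\theta_2$ and letting $\theta_2\to0$ gives $r(\rho)\leq\rho/(1-\rho)$. The case $\rho=0$ follows by monotonicity.
\end{Proof}

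\begin{remark}
For sampling policies, Lemma~\ref{lem_wf} is a bound of the same form with $r(\rho)=2/\phi^{-1}(\rho)$. By \eqref{eq_q}, this is strictly larger than $\rho/(1-\rho)$ on $(0,1)$, and the ratio tends to $2$ as $\rho\to0$. In the limit of the proof above, a coarsely tracked process that rides on another's packets thus uses about half the budget that its own samples would need.
\end{remark}

\section{Optimal Gain from Mixing for Slow Processes}

In this section, we bound the gain from both sides when mean reversion is slow. Fix the channel and $C\geq2$ types, and replace each $\theta_k$ by $\eta\theta_k$ while keeping $\sigma_k$ fixed. Let $\Delta^-(\eta)$ and $\Delta^+(\eta)$ be the lower and upper limits of $(J^{(n)}_{\rm samp}-J^{(n)}_{\rm lin})/n$ as $n\to\infty$. With $S\triangleq\sum_k\sigma_k$, define
\begin{align}
\Gamma_{jk}\triangleq\frac{S^2}{6\lambda^2}\cdot\frac{\left[(\sigma_j-\sigma_k)(\sigma_j\theta_k-\sigma_k\theta_j)\right]^+}{(\sigma_j+\sigma_k)^2}.
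\end{align}

\begin{theorem}\label{thm_slow}
Let $\kappa=1$ if $C=2$ and $\kappa=4/3$ otherwise. As $\eta\to0$,
\begin{align}\label{eq_slow}
\eta\max_{\mathcal{M}}\sum_{\{j,k\}\in\mathcal{M}}\Gamma_{jk}-O(\eta^2)\leq\Delta^-(\eta)\leq\Delta^+(\eta)\leq\kappa\eta\sum_{j<k}\Gamma_{jk}+O(\eta^2),
\end{align}
where $\mathcal{M}$ ranges over collections of disjoint pairs of types. Hence the gain is of order $\eta$ if some pair satisfies $\sigma_j>\sigma_k$ and $\sigma_j/\theta_j>\sigma_k/\theta_k$, and it is $O(\eta^2)$ otherwise. For two types,
\begin{align}
\Delta^\pm(\eta)=\frac{\left[(\sigma_1-\sigma_2)(\sigma_1\theta_2-\sigma_2\theta_1)\right]^+}{6\lambda^2}\,\eta+O(\eta^2).
\end{align}
\end{theorem}

\begin{Proof}
All implied constants depend only on the types and on $\lambda$.

\emph{The benchmark.} The $k$th term of $J_\infty$ is $\sigma_k^2/(2f_k)-\eta\theta_k\sigma_k^2/(3f_k^2)+O(\eta^2)$. The objective is convex in the rates, and it is smooth in the rates and $\eta$ when the rates are positive. At $\eta=0$ it has the nondegenerate minimizer
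\begin{align}
f_k=\lambda\sigma_k/S,
\end{align}
and $f_k$ denotes this value for the rest of the proof. The minimizer moves by $O(\eta)$, so these rates are optimal up to $O(\eta^2)$, and
\begin{align}\label{eq_bench}
J_\infty=\frac{S^2}{\lambda^2}\left(\frac\lambda2-\frac\eta3\sum_k\theta_k\right)+O(\eta^2).
\end{align}

\emph{Achievability.} Make each pair in $\mathcal{M}$ a group, with the sum of its two rates, and leave the other types alone. Consider a pair $\{1,2\}$, with $f=f_1+f_2$ and $b_k=\eta\theta_k/f$. In the limit $n\to\infty$,
\begin{align}
u_k=1-e^{-2b_k},\qquad A_k=\frac{\sigma_k^2u_k}{4fb_k^2},\qquad \gamma=\frac{\sqrt{u_1u_2}}{1+e^{-b_1-b_2}}.
\end{align}
Since $\gamma=O(\eta)$ and $A_2/A_1$ has a positive limit, \eqref{eq_Jpair} applies for small $\eta$. We write it as
\begin{align}
J_{\rm pair}=\sum_{k=1}^2(\nu_k-A_k)+\frac{2\gamma\sqrt{A_1A_2}-\gamma^2(A_1+A_2)}{1-\gamma^2}.
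\end{align}
Up to $O(\eta^2)$, we have $1-\gamma^2=1$ and
\begin{align}
\nu_k-A_k=\frac{\sigma_k^2}{2f}\left(1-\frac{2b_k}{3}\right),\quad
2\gamma\sqrt{A_1A_2}=\frac{\sigma_1\sigma_2}{2f}(2-b_1-b_2),\quad
\gamma^2(A_1+A_2)=\frac{\sigma_1^2b_2+\sigma_2^2b_1}{2f}.
\end{align}
Sampling the two types separately at rates $f_1$ and $f_2$ costs $\frac{(\sigma_1+\sigma_2)^2}{2f}\left(1-\frac23(b_1+b_2)\right)+O(\eta^2)$. Subtracting $J_{\rm pair}$ leaves
\begin{align}
\frac{(\sigma_1-\sigma_2)(\sigma_1b_2-\sigma_2b_1)}{6f}+O(\eta^2).
\end{align}
This equals $\eta\Gamma_{12}+O(\eta^2)$ whenever $\Gamma_{12}>0$. Together with Corollary~\ref{cor_limit}, it proves the left inequality in \eqref{eq_slow}.

\emph{Converse, Step 1: bounding the covariance.} Fix $n$ and a linear policy. We use the notation from the proof of Theorem~\ref{thm_nat}, with $D_k=\lambda/(S\sigma_k)$ on the copies of type $k$. On those copies, $F$ equals $f_k/n$ and $\Theta$ equals $\eta\theta_k/n$. Thus
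\begin{align}\label{eq_scale}
\tr F=\lambda,\qquad\tr\Theta=\eta\sum_k\theta_k,\qquad\frac{\tr P}{n}=\frac{S^2}{\lambda^2}\tr(FM).
\end{align}

We now give the receiver extra information, which can only decrease $P$. First, reveal $X_0$. Next, whenever $M$ has a unit eigenvector $e$ with eigenvalue $3$, reveal $e^\top D^{1/2}X_t$. This causes an extra jump with $w=\sqrt3e$ and $M_+w=0$, so $g=2$ in \eqref{eq_g}. The extra observations are linear, and their times and coefficients are determined by the timing record. Hence $M$ obeys the same dynamics as before, and now $0\preceq M\preceq3I$.

From here on, $\aj{\cdot}$ includes the extra jumps, and $\bar g\triangleq\aj{g}$. Each extra jump lowers $\tr M$ by $3$, while $\tr M$ grows at rate at most $\lambda$. Counting the extra jumps in this way, or through $g=2$, gives
\begin{align}\label{eq_count}
\aj{1}\leq\lambda+\min\{\lambda/3,\ \bar g/2\}+o(1).
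\end{align}
We take $T$ so large that all $o(1)$ terms are below $\eta^2$. Then \eqref{eq_balance} and \eqref{eq_count} yield
\begin{align}\label{eq_step1}
\at{\tr(FM)}\geq\frac\lambda2-\frac\eta2\sum_k\theta_k+2\at{\tr(\Theta N^2)}+\frac34\bar g-O(\eta^2).
\end{align}

\emph{Step 2: a cubic identity.} Let $N_{jk}$ be the $n\times n$ block of $N$ for types $j$ and $k$, and let $w_k$ be the $k$th block of $w$. Let $H_k$ be the coordinate projection onto type $k$. Define
\begin{align}
Z_{jk}\triangleq\frac1n\at{\|N_{jk}\|_F^2}=Z_{kj},\qquad\delta\triangleq\eta+\sqrt{\bar g}.
\end{align}
We balance drift against jumps for three more bounded potentials. In each case, the term $\Theta M+M\Theta$ contributes $O(\eta)$ to the drift, uniformly in $n$, because its trace norm is at most $6\tr\Theta$. The potential $\tr(H_kM)$ gives
\begin{align}\label{eq_lin}
\aj{\|w_k\|^2}=f_k+O(\eta).
\end{align}

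Next consider $\tr(H_kN^3)$. Its drift is $2\tr(H_kFN^2)+\tr(H_kNFN)+O(\eta)$. At a jump, let $B\triangleq(N_-+N_+)/2$, so that $N_\pm=B\mp\frac12ww^\top$ and
\begin{align}\label{eq_cube}
N_-^3-N_+^3=B^2ww^\top+Bww^\top B+ww^\top B^2+\tfrac14\|w\|^4ww^\top .
\end{align}
The quantities $\|B\|$, $\|w\|$ and $g$ are bounded by absolute constants. By \eqref{eq_g}, $\left|\|w\|^2-1\right|\leq\sqrt{2g}$ and $\|M_+w\|^2\leq3w^\top M_+w\leq3g$. Hence
\begin{align}
Bw=M_+w+\tfrac12\left(\|w\|^2-1\right)w
\end{align}
has norm $O(\sqrt g)$, and the potential drops by $\frac14\|w_k\|^2+O(\sqrt g)$. By Cauchy--Schwarz and \eqref{eq_count}, $\aj{\sqrt g}=O(\sqrt{\bar g})$. Using \eqref{eq_lin}, we obtain
\begin{align}\label{eq_cubic}
\sum_{j=1}^C(2f_k+f_j)Z_{jk}=\frac{f_k}{4}+O(\delta),\quad\forall k.
\end{align}
Rewrite this as $3f_k\sum_jZ_{jk}=f_k/4+\sum_j(f_k-f_j)Z_{jk}+O(\delta)$. Multiply by $\tau_k\triangleq\theta_k/f_k$ and sum over $k$. Since $\at{\tr(\Theta N^2)}=\eta\sum_k\theta_k\sum_jZ_{jk}$, inequality \eqref{eq_step1} becomes
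\begin{align}\label{eq_step2}
\at{\tr(FM)}\geq\frac\lambda2-\frac\eta3\sum_k\theta_k-\frac{2\eta}{3}\sum_{j<k}(f_j-f_k)(\tau_k-\tau_j)Z_{jk}+\frac34\bar g-O(\eta\delta).
\end{align}

\emph{Step 3: bounding the cross terms.} The potential $\tr(N_{kk}^3)$ has average drift $3f_kZ_{kk}+O(\eta)$. Applying \eqref{eq_cube} to the block, it drops at each jump by
\begin{align}
3\|B_{kk}w_k\|^2+\tfrac14\|w_k\|^6\geq\tfrac14\|w_k\|^6 .
\end{align}
By H\"older's inequality, \eqref{eq_count} and \eqref{eq_lin},
\begin{align}
\aj{\|w_k\|^6}\geq\frac{\aj{\|w_k\|^2}^3}{\aj{1}^2}\geq\frac{f_k^3}{\lambda^2}-O(\delta).
\end{align}
Hence $3f_kZ_{kk}\geq f_k^3/(4\lambda^2)-O(\delta)$. For $j\neq k$, labeled so that $f_k\leq f_j$, \eqref{eq_cubic} now gives
\begin{align}\label{eq_Z}
0\leq Z_{jk}\leq\frac{f_k\left(1-f_k^2/\lambda^2\right)}{4(2f_k+f_j)}+O(\delta)\leq\kappa\,\frac{f_jf_k}{4(f_j+f_k)^2}+O(\delta).
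\end{align}
For $C=2$, the last step is an identity, because $\lambda=f_j+f_k$. In general, it follows from $(f_j+f_k)^2\leq\frac43f_j(f_j+2f_k)$.

Finally, substitute \eqref{eq_Z} into the terms of \eqref{eq_step2} with $(f_j-f_k)(\tau_k-\tau_j)>0$, and drop the other terms of that sum. Note that $\frac34\bar g-O(\eta\sqrt{\bar g})\geq-O(\eta^2)$. By \eqref{eq_scale} and \eqref{eq_bench}, we conclude that for every $n$,
\begin{align}
\frac{J^{(n)}_{\rm lin}}{n}\geq J_\infty-\kappa\eta\sum_{j<k}\Gamma_{jk}-O(\eta^2).
\end{align}
Corollary~\ref{cor_limit} then gives the right inequality in \eqref{eq_slow}.
\end{Proof}

Theorem~\ref{thm_slow} shows that the effect does not require different time scales. If two slow types share the same $\theta$, any difference in their volatilities makes mixing strictly better in a large system.

\section{Unbounded Gain for Unstable Processes}

In this section only, we allow $\theta_k<0$, as in \cite{whittle}, and start all processes at zero. We show that the constant $7/8$ of Theorem~\ref{thm_nat} has no counterpart in this setting.

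\begin{theorem}\label{thm_unstable}
For every channel and every $c>0$, there are two types, one stable and one unstable, such that $J^{(n)}_{\rm lin}\leq6n$ and $J^{(n)}_{\rm samp}\geq cn$ for all large $n$.
\end{theorem}

\begin{Proof}
Choose the time unit so that $\lambda=1$. For $b\geq3$, take $(\theta_1,\sigma_1)=(1/b,\,1)$ and $(\theta_2,\sigma_2)=(-b,\,2be^{-b})$.

Consider a sampling policy. For either sign of $\theta_k$, the error increases with age, so its integral between two samples is convex in the length of the interval. Jensen's inequality, as in Lemma~\ref{lem_wf}, bounds the sum MSE divided by $n$ from below by $\sum_k\nu_k(1-\phi(2\theta_k/f_k))$, for some rates with $f_1+f_2\leq1$. Here $\nu_2=\sigma_2^2/2\theta_2$ is negative, and both summands are positive and decreasing in their rates. If $f_1\leq(\ln b)/b$, the first summand is at least $b/(2(1+\ln b))$, by the left inequality in \eqref{eq_q}. Otherwise, $2b/f_2\geq2b+2\ln b$, and the second summand is at least
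\begin{align}
2be^{-2b}\left(\frac{b^2e^{2b}-1}{2b+2\ln b}-1\right)\geq\frac{b^2}{2}-1 .
\end{align}
Both bounds exceed $c$ when $b$ is large.

Now put the two types in one group, and send $X^{[1]}+(-1)^ihX^{[2]}$ with $h^2=2b/\sigma_2^2$. Use the estimator of Theorem~\ref{thm_pair}, but choose $a=\alpha_1/(\alpha_1+\alpha_2)$ at each step. The coefficient of $e_i$ in \eqref{eq_rec} then vanishes. The variances of $\xi_1$ and $\xi_2$ are at most $L_i/n$ and $\alpha_2^2$, and $a\alpha_2\leq\alpha_1\leq1$. So the conditional second moment of $e_{i+1}$ is at most $L_i/n+1$, which has mean $2$.

At age $y$ in the epoch of packet $i$, the conditional MSE of the unit is at most
\begin{align}
\left(\frac{L_{i-1}}{n}+1+\frac yn\right)+\frac{\sigma_2^2}{2b}\left(\frac{L_{i-1}}{n}+2\right)e^{2by/n}.
\end{align}
Integrate over $0\leq y\leq L'$, where $L'\triangleq L_i+Y_{i+1}$ is independent of $L_{i-1}$. The expectation of this integral, divided by $\bbE[L]=n$, is at most
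\begin{align}
2\,\bbE\left[\frac{L'}{n}\right]+\frac12\bbE\left[\left(\frac{L'}{n}\right)^2\right]+3e^{-2b}\,\bbE\left[e^{2bL'/n}\right].
\end{align}
By \eqref{eq_Lambda}, this tends to $11/2$ as $n\to\infty$. The integral is independent of $t_{i-1}$, and only epochs with $t_{i-1}\leq T$ can meet $[0,T]$. The expected number of these is $T/n+o(T)$. For large $n$, the period before the first such epoch has finite expected cost, by the same exponential moments. Thus each unit has long-term average sum MSE below $6$ when $n$ is large.
\end{Proof}

\section{Numerical Results}

In this section, we evaluate the closed-form expressions above on one stable example. We take $(\theta_1,\sigma_1)=(0.01,\,1)$ and $(\theta_2,\sigma_2)=(0.2,\,0.4)$, so that $\nu_1=50$ and $\nu_2=0.4$.

First, let $K=2$, $\mu=50$, $\epsilon=0.2$ and $f_{\max}=1.25$. Then $\lambda=1$ and $\Lambda(s)=e^{-0.975s}/(1+s/40)$. Theorem~\ref{thm_pair} gives $A_1=49.48322$, $A_2=0.32703$ and $\gamma=0.044622$. The resulting policy alternates between $X^{[1]}+0.612X^{[2]}$ and $X^{[1]}-0.612X^{[2]}$, and its sum MSE is at most $0.8501$.

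For comparison, the objective of \eqref{eq_wf} equals $0.86460$ at $(f_1,f_2)=(0.84,\,0.16)$. The marginal values of Remark~\ref{rem_wf} are $(0.6972,\,0.7070)$ there, and $(0.7140,\,0.6758)$ at $(0.83,\,0.17)$. By convexity, the minimizer lies between these points and $J_{\rm wf}>0.8644$. Hence mixing beats every sampling policy by more than $1.6\%$.

Second, consider the $n$-fold system with the same types as $n\to\infty$. The limit depends on the channel only through $\lambda$, which a change of time unit sets to $1$. So the second column of Table~\ref{tab} applies to every channel, including the unit-rate server used in the examples of \cite{source}. In this limit the water-filling value is the exact optimum over sampling policies, by Corollary~\ref{cor_limit}, and mixing improves on it by more than $1.7\%$.

\begin{table}[h]
\centering
\caption{Sum MSE per pair of processes, rounded.}
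\label{tab}
\begin{tabular}{lcc}
\hline
 & $K=2$ & $n\to\infty$\\
\hline
Lower bound for MAF with any waiting rule (Remark~\ref{rem_wf}) & 1.133 & 1.111\\
Lower bound for all sampling policies (Lemma~\ref{lem_wf}) & 0.8646 & 0.8437\\
Achieved by sums and differences (Theorem~\ref{thm_pair}) & 0.8501 & 0.8288\\
Lower bound for all linear policies (Theorem~\ref{thm_nat}) & 0.8310 & 0.8099\\
\hline
\end{tabular}
\end{table}

In both columns, the sum-and-difference policy is about $25\%$ below the bound for MAF scheduling. Most of this is due to giving the processes unequal shares of the channel, but the last part is beyond the reach of any schedule. By Theorem~\ref{thm_nat}, no linear policy can improve on it by more than a further $2.3\%$ in this example.

\end{document}
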